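# Full Stability and Strong Regularity in Composite Optimization with Definable Outer Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich and Sarabi proved that, for a convex piecewise linear outer function and an arbitrary smooth parameterization, a local minimizer is fully stable and nondegenerate exactly when its KKT system is strongly regular. For general convex outer functions this is known under canonical perturbations, and it can fail without them. We show that every convex function definable in an o-minimal structure admits a finite partition of its space into manifolds such that the equivalence holds for every parameterization transversal to the partition. No reducibility is required. The same condition yields an exact chain rule for second-order subdifferentials. For arbitrary convex outer functions, the equivalence holds for a residual set of right-hand sides.

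**Keywords** composite optimization · full stability · strong regularity · second-order chain rules · o-minimal structures

**Mathematics Subject Classification** 49J52 · 49J53 · 90C31

## 1 Introduction

This paper concerns the parametric composite problem
$$
\mathcal P(w,v):\quad \text{minimize }\ \varphi_0(x,w)+\theta(\Phi(x,w))-\langle v,x\rangle\ \text{ over } x\in\mathbb R^n, \tag{1.1}
$$
where $\theta\colon\mathbb R^m\to\mathbb R\cup\{\infty\}$ is closed, proper and convex, and $\varphi_0,\Phi$ are $\mathcal C^2$-smooth. For convex piecewise linear (CPWL) $\theta$, Mordukhovich and Sarabi [15, Theorem 3.3] proved that a local minimizer is *fully stable* [10] and *nondegenerate* if and only if the KKT system is *strongly regular* [18] there. Their theorem allows any dependence on $w$, including none. Thus stability under tilts alone, together with nondegeneracy, gives stability under all smooth perturbations.

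Related results follow two lines. The first assumes that $\theta$ is *reducible*, so that a change of coordinates makes the inner Jacobian surjective; see Mordukhovich, Nghia and Rockafellar [13] and Mordukhovich, Tang and Wang [16]. The second allows any convex $\theta$ but requires all *canonical perturbations* $\Phi(x)+b$; see Benko and Rockafellar [1, 2] and Gfrerer and Outrata [8]. In [8] the passage to tilt stability is made by assuming a second-order chain rule. Some assumption is needed, since the theorem of [15] already fails for a piecewise linear-quadratic $\theta$ (Example 4.6).

We introduce *equisingular manifolds* of $\theta$ and prove the equivalence whenever $\Phi$, as a function of $(x,w)$, is transversal to one of them (Theorem 4.2). A point is equisingular, which gives the canonical case. So is a fiber of a reduction, which gives the reducible case. The main new fact is that, for every *definable* $\theta$, the space $\mathbb R^m$ splits into finitely many equisingular manifolds (Theorem 3.4). This covers all semialgebraic convex functions, including the indicators of copositive and hyperbolicity cones, as well as exponential and power cones. The data $\varphi_0,\Phi$ need not be definable.

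There are three further consequences.

- The second-order chain rule holds as an equality under transversality.
- For definable $\theta$, sufficiently smooth $\Phi$ and almost every right-hand side $b$, tilt stability alone is equivalent to strong regularity at local minimizers, simultaneously for all objectives. The genericity results of Drusvyatskiy, Ioffe and Lewis [7] require the tilt to be generic too.
- Full stability can be weakened to the full substability of [2]. For nondegenerate composite problems this answers the question in [2] of whether full substability implies strong variational sufficiency.

We do not address the different question, studied in [11, 17], of when the Aubin property implies strong regularity.

Section 2 collects the preliminaries, and Section 3 constructs equisingular manifolds. Section 4 contains the main theorem and examples showing its scope. Section 5 treats the chain rule and variational systems, and Section 6 records what remains open.

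## 2 Basic Definitions and Preliminaries

We use the notation of [12, 19]. Put $\Gamma:=\operatorname{gph}\partial\theta$ and fix $\bar p=(\bar z,\bar\lambda)\in\Gamma$. The regular and limiting normal cones are $\widehat N_\Gamma$ and $N_\Gamma$. The *paratingent cone* $T^P_\Gamma(\bar p)$ consists of the limits of $(p_k'-p_k)/t_k$ with $p_k,p_k'\to\bar p$ in $\Gamma$ and $t_k\downarrow0$. The second-order subdifferential and its strict counterpart at $\bar p$ are
$$
\partial^2\theta(d):=\{\mu:(\mu,-d)\in N_\Gamma(\bar p)\},\qquad
\partial_*^2\theta(d):=\{\mu:(d,\mu)\in T^P_\Gamma(\bar p)\}.
$$
Let $S(\bar z)$ be the subspace parallel to the affine hull of $\partial\theta(\bar z)$. Then
$$
N_{\operatorname{dom}\theta}(\bar z)\subset S(\bar z)\subset\partial_*^2\theta(0). \tag{2.1}
$$
Indeed, the first set is the recession cone of $\partial\theta(\bar z)$. The second inclusion follows by approaching $\bar\lambda$ from $\operatorname{ri}\partial\theta(\bar z)$.

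For a mapping $\Psi$ into $\mathbb R^m$ write $\Gamma_\Psi:=\{(a,\lambda):\lambda\in\partial\theta(\Psi(a))\}$.

**Lemma 2.1 (nondegeneracy).** *Let $\Psi(a,w)$ be $\mathcal C^1$-smooth, with $\Psi(\bar a,\bar w)=\bar z$ and $J:=\nabla_a\Psi(\bar a,\bar w)$. The conditions*
$$
\partial^2\theta(0)\cap\ker J^*=\{0\}\quad\text{and}\quad\partial_*^2\theta(0)\cap\ker J^*=\{0\} \tag{2.2}
$$
*are equivalent, and they imply the following.*

**(a)** *There is $c>0$ such that, for $(a,w,\lambda)$ near $(\bar a,\bar w,\bar\lambda)$,*
$$
\operatorname{dist}\big((a,\lambda),\Gamma_{\Psi(\cdot,w)}\big)\le c\operatorname{dist}\big(\Psi(a,w),(\partial\theta)^{-1}(\lambda)\big).
$$

**(b)** *Near $(\bar a,\bar w)$ we have $\partial_a(\theta\circ\Psi)=\nabla_a\Psi^*\,\partial\theta(\Psi)$. If $(a_k,w_k)\to(\bar a,\bar w)$, $\lambda_k\in\partial\theta(\Psi(a_k,w_k))$ and $\nabla_a\Psi(a_k,w_k)^*\lambda_k\to J^*\bar\lambda$, then $\lambda_k\to\bar\lambda$.*

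*Proof* By [8, Theorem 3.1], for a closed proper convex outer function and a $\mathcal C^1$ inner mapping, each condition in (2.2) is equivalent to metric regularity of $(a,\lambda)\mapsto(\partial\theta)^{-1}(\lambda)-\Psi(a,\bar w)$ around $((\bar a,\bar\lambda),0)$.

Apply the same result to the outer function $(z,\omega)\mapsto\theta(z)+\delta_{\{0\}}(\omega)$, the inner mapping $(a,w)\mapsto(\Psi(a,w),w-\bar w)$ and the multiplier $(\bar\lambda,0)$. These data inherit (2.2). Metric regularity with the right-hand side $(0,\bar w-w)$ gives (a).

By (2.1), the qualification condition $N_{\operatorname{dom}\theta}(\bar z)\cap\ker J^*=\{0\}$ holds. It persists nearby and gives the chain rule in (b) by [19, Theorem 10.6]. It also makes $\{\lambda_k\}$ bounded. Any cluster point differs from $\bar\lambda$ by an element of $S(\bar z)\cap\ker J^*=\{0\}$. ∎

Put $\varphi:=\varphi_0+\theta\circ\Phi$ and $L(x,w,\lambda):=\varphi_0(x,w)+\langle\lambda,\Phi(x,w)\rangle$. The KKT system of (1.1) is
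$$
v=\nabla_xL(x,w,\lambda),\qquad\lambda\in\partial\theta(\Phi(x,w)), \tag{2.3}
$$
and $x$ is *stationary* if (2.3) holds for some $\lambda$. Fix a solution $(\bar x,\bar\lambda)$ for $(\bar w,\bar v)$, and set
$$
\bar z:=\Phi(\bar x,\bar w),\qquad A:=\nabla_x\Phi(\bar x,\bar w),\qquad H:=\nabla^2_{xx}L(\bar x,\bar w,\bar\lambda).
$$
*Nondegeneracy* (ND) means (2.2) with $J=A$. This is the second-order qualification condition of [14]. The *strong second-order sufficient condition* (SSOSC) is
$$
\langle Hu,u\rangle+\langle\mu,Au\rangle>0\quad\text{whenever }u\ne0\text{ and }\mu\in\partial_*^2\theta(Au).
$$

Let $m_\gamma(w,v)$ and $M_\gamma(w,v)$ be the optimal value and the solution set of (1.1) restricted to $\|x-\bar x\|\le\gamma$. The solution set is taken to be empty if the value is $\infty$. We use the following notions.

- The point $\bar x$ is *fully stable* if, for some $\gamma>0$, we have $M_\gamma(\bar w,\bar v)=\{\bar x\}$ and, near $(\bar w,\bar v)$, the mapping $M_\gamma$ is single-valued and both $M_\gamma$ and $m_\gamma$ are Lipschitz. When $w$ is absent, this is *tilt stability*.
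- The point $\bar x$ is *fully substable* if, for some $\gamma>0$, we have $M_\gamma(\bar w,\bar v)=\{\bar x\}$ and, near $(\bar w,\bar v)$, the mapping $M_\gamma$ is single-valued, continuous, and Lipschitz in $v$ uniformly in $w$. The definition in [2] also asks for continuity of $m_\gamma$, which we do not need.
- The point $\bar x$ is *strongly Lipschitz stable* if, for every $\mathcal C^2$ parameterization of the smooth data of $\mathcal P(\bar w,\bar v)$, the stationary point map has a single-valued Lipschitzian localization through $\bar x$.
- The *SVLL property* holds if the solution map $(w,v)\mapsto(x,\lambda)$ of (2.3) has a single-valued Lipschitzian localization around $(\bar w,\bar v,\bar x,\bar\lambda)$.
- The pair $(\bar x,\bar\lambda)$ is *strongly regular* if SVLL holds for the canonical parameterization $\varphi_0(x,\bar w)$, $\Phi(x,\bar w)+b$ at $b=0$.

The last definition is equivalent to Robinson's definition by linearization. By Robinson's theorem, it implies SVLL for every $\mathcal C^2$ parameterization; see [18] and [4, Section 2B]. The next lemma is a form of Kummer's inverse function theorem [9].

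**Lemma 2.2 (criterion for strong regularity).** *The pair $(\bar x,\bar\lambda)$ is strongly regular if and only if $(u,\mu)=(0,0)$ is the only solution of*
$$
Hu+A^*\mu=0,\qquad\mu\in\partial_*^2\theta(Au). \tag{2.4}
$$

*Proof* Let $P$ be the proximal mapping of $\theta$. Then $\zeta\mapsto(P\zeta,\zeta-P\zeta)$ is a bi-Lipschitz parameterization of $\Gamma$. Strong regularity means that the locally Lipschitz mapping
$$
K(x,\zeta):=\big(\nabla_xL(x,\bar w,\zeta-P\zeta),\ P\zeta-\Phi(x,\bar w)\big)
$$
of $\mathbb R^{n+m}$ into itself has a Lipschitz local inverse at $(\bar x,\bar z+\bar\lambda)$. Taking limits of difference quotients shows that (2.4) has only the zero solution exactly when $\|K(q)-K(q')\|\ge c\|q-q'\|$ holds locally for some $c>0$. Invariance of domain completes the proof. ∎

Finally, *definable* refers to a fixed o-minimal structure on the real field. We use $\mathcal C^p$ cell decomposition, Whitney stratification and the definable Sard theorem [5, 6]. We also use *Hardt's triviality theorem* [5, Chapter 9], in the following form.

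Let $g\colon X\to\mathbb R^j$ be continuous and definable, and let $X_1,X_2\subset X$ be definable. Then $\mathbb R^j$ has a finite partition into definable sets $B$ such that, for each $\bar\beta\in B$, there is a homeomorphism
$$
h\colon B\times g^{-1}(\bar\beta)\to g^{-1}(B)
$$
satisfying $g(h(\beta,e))=\beta$, $h(\bar\beta,e)=e$, and $h(\beta,e)\in X_i\Leftrightarrow e\in X_i$ for $i=1,2$.

## 3 Equisingular Manifolds of Convex Functions

The objects $\partial^2\theta$ and $\partial_*^2\theta$ are limits over all points $z$ near $\bar z$, whereas (1.1) involves only points in the image of $\Phi$. We therefore need to move the approximating sequences into that image. Consider the sets of secants and regular normals
$$
G_1:=\{(p,t,q):t>0,\ p\in\Gamma,\ p+tq\in\Gamma\},\qquad
G_2:=\{(p,\nu):p\in\Gamma,\ \nu\in\widehat N_\Gamma(p)\}.
$$
Each is viewed as a subset of some $\mathbb R^m\times\mathbb R^N$, whose first factor is the component $z$ of $p=(z,\lambda)$.

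**Definition 3.1 (equisingularity).** Let $M\subset\mathbb R^m$ be a $\mathcal C^1$ manifold through $\bar z$, with tangent space $T_M$ at $\bar z$. A set $G\subset\mathbb R^m\times\mathbb R^N$ has a *wing along $M$* at $(\bar z,\bar\xi)$ if there are a neighborhood $U$ of $\bar z$ in $M$ and continuous mappings $(\sigma_k,\xi_k)\colon U\to G$ that converge uniformly to a mapping $y\mapsto(y,\xi(y))$ with $\xi(\bar z)=\bar\xi$.

The manifold $M$ is *equisingular* for $\theta$ at $\bar p$ if:

- **(E1)** $G_1$ has a wing along $M$ at $(\bar p,0,q)$ for every $q\in T^P_\Gamma(\bar p)$;
- **(E2)** $G_2$ has a wing along $M$ at $(\bar p,\nu)$ for every $\nu\in N_\Gamma(\bar p)$;
- **(E3)** $\partial^2\theta(0)\subset T_M^\perp$.

The word "wing" is borrowed from Whitney's wing lemma. A $\mathcal C^1$ mapping $\Psi$ with $\Psi(\bar a)=\bar z$ is *transversal* to $M$ at $\bar a$ if $\operatorname{rge}\nabla\Psi(\bar a)+T_M=\mathbb R^m$. By (E3), transversality to an equisingular manifold implies (2.2) with $J=\nabla\Psi(\bar a)$.

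**Lemma 3.2 (transversal mappings meet wings).** *Let $G$ have a wing along $M$ at $(\bar z,\bar\xi)$, and let $\Psi$ be transversal to $M$ at $\bar a$. Then there are $a_k\to\bar a$ and $\xi_k'\to\bar\xi$ with $(\Psi(a_k),\xi_k')\in G$.*

*Proof* Let $s\mapsto y(s)$ be a local parameterization of $M$ with $y(0)=\bar z$. Choose a subspace $E$ that $\nabla\Psi(\bar a)$ maps isomorphically onto a complement of $T_M$. Then
$$
\Theta(e,s):=\Psi(\bar a+e)-y(s),\qquad e\in E,
$$
is a local diffeomorphism with $\Theta(0,0)=0$.

Put $\varepsilon_k:=\sup_U\|\sigma_k(y)-y\|\to0$. For large $k$, the mapping
$$
c\mapsto\sigma_k(y(s))-y(s),\qquad\text{where }(e,s)=\Theta^{-1}(c),
$$
sends the ball $\|c\|\le\varepsilon_k$ continuously into itself. A Brouwer fixed point gives $(e_k,s_k)\to0$ with $\Psi(\bar a+e_k)=\sigma_k(y(s_k))$. Take $a_k:=\bar a+e_k$ and $\xi_k':=\xi_k(y(s_k))$. Uniform convergence gives $\xi_k'\to\bar\xi$. ∎

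The previously studied settings supply equisingular manifolds without any definability.

**Proposition 3.3 (points and reductions).**

**(a)** *The manifold $\{\bar z\}$ is equisingular at $\bar p$.*

**(b)** *Suppose that $\theta=g+\vartheta\circ\Xi$ near $\bar z$, where $g,\Xi$ are $\mathcal C^2$-smooth and $\nabla\Xi(\bar z)$ is surjective. Then the local fiber $M=\Xi^{-1}(\Xi(\bar z))$ is equisingular at $\bar p$.*

*Proof* Assertion (a) restates the definitions of $T^P_\Gamma$ and $N_\Gamma$.

For (b), complete $\Xi$ to a $\mathcal C^2$ chart $\chi=(\Xi,\Xi')$. The $\mathcal C^1$ diffeomorphism
$$
\kappa(z,\lambda):=\big(\chi(z),(\nabla\chi(z)^*)^{-1}(\lambda-\nabla g(z))\big)
$$
carries $\Gamma$ locally onto the subdifferential graph of a function that does not depend on the $\Xi'$-coordinates. Hence the local diffeomorphisms
$$
R_y(p):=\kappa^{-1}\big(\kappa(p)+(\chi(y)-\chi(\bar z),0)\big),\qquad y\in M,
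$$
preserve $\Gamma$. They are $\mathcal C^1$ in $(y,p)$, the mapping $R_{\bar z}$ is the identity, and the first component of $R_y(\bar p)$ is $y$.

Given $(p_k,t_k,q_k)\to(\bar p,0,q)$ in $G_1$ and $(p_k,\nu_k)\to(\bar p,\nu)$ in $G_2$, the required wings are
$$
y\mapsto\Big(R_y(p_k),\,t_k,\,\frac{R_y(p_k+t_kq_k)-R_y(p_k)}{t_k}\Big),\qquad
y\mapsto\big(R_y(p_k),(\nabla R_y(p_k)^*)^{-1}\nu_k\big).
$$
Moreover, $\nu_k$ annihilates the derivative at $\bar z$ of $y\mapsto R_y(p_k)\in\Gamma$. Passing to the limit with $\nu=(\eta,0)$ gives $\eta\perp T_M$, which is (E3). ∎

A definable function need not have smooth symmetries such as $R_y$. The next proof replaces them with topological trivializations of the closures of $G_1$ and $G_2$.

**Theorem 3.4 (finite equisingular partitions).** *Let $\theta$ be definable, and let $p\ge1$ be an integer.*

**(a)** *Every definable $\mathcal C^p$ manifold $M\subset\mathbb R^m$ has a definable subset $Z$ with $\dim Z<\dim M$ such that $M$ is equisingular at all $(z,\lambda)\in\Gamma$ with $z\in M\setminus Z$.*

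**(b)** *There is a finite partition $\mathcal M$ of $\mathbb R^m$ into definable $\mathcal C^p$ manifolds such that each $M\in\mathcal M$ is equisingular at all $(z,\lambda)\in\Gamma$ with $z\in M$.*

*Proof* The sets $\Gamma$, $G_1$ and $G_2$ are definable. Put $j:=\dim M$. The case $j=0$ is Proposition 3.3(a), with $Z=\emptyset$. Otherwise, decompose $M$ into cells and discard those of dimension less than $j$. We may thus assume that a coordinate projection $\pi$ maps $M$ homeomorphically onto an open subset of $\mathbb R^j$.

**Step 1:** *Let $G\subset\mathbb R^m\times\mathbb R^N$ be definable. For $\bar z\in M$ outside a definable set of dimension less than $j$, the set $G$ has a wing along $M$ at every $(\bar z,\bar\xi)\in\operatorname{cl}G$.*

Apply Hardt's theorem to
$$
X:=\operatorname{cl}G,\qquad g(z,\xi):=\pi(z),\qquad X_1:=G,\qquad X_2:=X\cap(M\times\mathbb R^N).
$$
Discard those $\bar z$ for which $\bar\beta:=\pi(\bar z)$ is not interior to its piece $B$. They form a definable set of dimension less than $j$.

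For any remaining $\bar z$, take the trivialization $h$ and a point $\bar e=(\bar z,\bar\xi)\in X$. A sequence in $G$ converging to $\bar e$ eventually lies over $B$. It therefore has the form $h(\beta_k,e_k)$ with $e_k\in G\cap g^{-1}(\bar\beta)$ and $e_k\to\bar e$.

Let $U$ be a compact neighborhood of $\bar z$ in $M$ with $\pi(U)\subset B$. The mappings $y\mapsto h(\pi(y),e_k)$ are continuous from $U$ into $G$, and they converge uniformly to $y\mapsto h(\pi(y),\bar e)$. Since $\bar e\in X_2$, the first component of this limit belongs to $M$. Its projection is $\pi(y)$, so it equals $y$. At $y=\bar z$ the limit is $\bar e$. Hence these mappings form a wing.

**Step 2:** *For $z\in M$ outside a definable set of dimension less than $j$, condition (E3) holds for every $\lambda\in\partial\theta(z)$.*

We use the argument behind the projection formula of [3]. Take a finite definable Whitney stratification of $\Gamma$ compatible with $\Gamma\cap(M\times\mathbb R^m)$. For each stratum $Y$ in the latter set, discard the critical values of the projection $Y\to M$. By the definable Sard theorem, they have dimension less than $j$.

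Let $(z,\lambda)\in Y$ with $z$ not discarded. Every regular normal to $\Gamma$ is orthogonal to the stratum through its base point. Whitney's condition (a) therefore shows that $N_\Gamma(z,\lambda)$ is orthogonal to the tangent space of $Y$ at $(z,\lambda)$. That space projects onto the tangent space of $M$ at $z$. Thus $(\eta,0)\in N_\Gamma(z,\lambda)$ implies that $\eta$ is normal to $M$.

Step 1 applied to $G_1$ and $G_2$, together with Step 2, proves (a).

**Step 3:** *Construction of the partition.*

Start with $M=\mathbb R^m$. Keep the manifold $M\setminus\operatorname{cl}Z$, split $M\cap\operatorname{cl}Z$ into finitely many $\mathcal C^p$ cells, and repeat with each cell. The dimension drops at every stage, so the process ends and gives (b). ∎

Note that the exceptional set in (a) restricts only $z$. All multipliers are allowed, including those on the relative boundary of $\partial\theta(z)$.

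**Lemma 3.5 (secants under transversality).** *Let $\Psi$ be transversal at $\bar a$ to a manifold that is equisingular at $\bar p$, and put $J:=\nabla\Psi(\bar a)$. Then*
$$
T^P_{\Gamma_\Psi}(\bar a,\bar\lambda)=\{(e,\mu):\mu\in\partial_*^2\theta(Je)\}.
$$

*Proof* The inclusion "$\subset$" follows from strict differentiability of $\Psi$.

Conversely, let $\mu\in\partial_*^2\theta(Je)$. By (E1) and Lemma 3.2, there are $(a_k,\lambda_k)\to(\bar a,\bar\lambda)$, $t_k\downarrow0$ and $(d_k,\mu_k)\to(Je,\mu)$ with
$$
(\Psi(a_k),\lambda_k)\in\Gamma,\qquad(\Psi(a_k)+t_kd_k,\ \lambda_k+t_k\mu_k)\in\Gamma.
$$
We have $\Psi(a_k+t_ke)=\Psi(a_k)+t_kd_k+o(t_k)$. Condition (2.2) holds by (E3). Lemma 2.1(a) thus gives a point of $\Gamma_\Psi$ within $o(t_k)$ of $(a_k+t_ke,\lambda_k+t_k\mu_k)$. This point and $(a_k,\lambda_k)$ form the required secant. ∎

## 4 Strong Regularity and Full Stability in Composite Models

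The assumption of this section is the following.

**(T)** There is a manifold $M$, equisingular for $\theta$ at $(\bar z,\bar\lambda)$, such that
$$
\operatorname{rge}A+\operatorname{rge}\nabla_w\Phi(\bar x,\bar w)+T_M=\mathbb R^m.
$$

For definable $\theta$, we may take the member of $\mathcal M$ that contains $\bar z$. For the canonical parameterization, (T) always holds with $M=\{\bar z\}$.

Under (T), apply Lemma 3.5 to $\Phi$ as a function of $(x,w)$, with $e=(u,0)$. For each $\mu\in\partial_*^2\theta(Au)$ we obtain $t_k\downarrow0$ and solutions $(x_k,\lambda_k,w_k,v_k)$, $(x_k',\lambda_k',w_k',v_k')$ of (2.3), both converging to $(\bar x,\bar\lambda,\bar w,\bar v)$, such that
$$
\frac{(x_k',\lambda_k',w_k',v_k')-(x_k,\lambda_k,w_k,v_k)}{t_k}\to(u,\ \mu,\ 0,\ Hu+A^*\mu). \tag{4.1}
$$
Here $v_k$ and $v_k'$ are defined by the equation in (2.3). Our first result needs no minimality.

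**Theorem 4.1 (SVLL and strong regularity at arbitrary KKT points).** *Under (T), the SVLL property of (2.3) is equivalent to strong regularity of $(\bar x,\bar\lambda)$.*

*Proof* Strong regularity implies SVLL by Robinson's theorem. Conversely, let $(u,\mu)$ solve (2.4). The two parameter pairs in (4.1) then differ by $o(t_k)$, so SVLL forces $(u,\mu)=(0,0)$. Apply Lemma 2.2. ∎

We now state the main theorem. For canonical perturbations, the equivalences not involving (ii) are essentially known from [1, 2, 8]. We include all the arguments for completeness.

**Theorem 4.2 (full stability and strong regularity).** *Let $(\bar x,\bar\lambda)$ solve (2.3) for $(\bar w,\bar v)$, and assume (T). This holds, in particular, if $\theta$ is definable and $\Phi$ is transversal at $(\bar x,\bar w)$ to the member of $\mathcal M$ containing $\bar z$. Then the following are equivalent:*

**(i)** *$\bar x$ is fully stable in $\mathcal P(\bar w,\bar v)$, and ND holds.*

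**(ii)** *$\bar x$ is fully substable in $\mathcal P(\bar w,\bar v)$, and ND holds.*

**(iii)** *$\bar x$ is a local minimizer of $\mathcal P(\bar w,\bar v)$, and $(\bar x,\bar\lambda)$ is strongly regular.*

**(iv)** *$\bar x$ is a local minimizer, and (2.3) has the SVLL property.*

**(v)** *$\bar x$ is a strongly Lipschitz stable local minimizer, and ND holds.*

**(vi)** *SSOSC and ND hold.*

*Proof* The implication (i)⇒(ii) is immediate, and (iii)⇔(iv) follows from Theorem 4.1.

By convexity of $\theta$ and Taylor's formula for $L$, there are $r>0$ and a closed ball $B$ centered at $\bar x$ such that
$$
\varphi(x',w)\ge\varphi(x,w)+\langle v,x'-x\rangle-r\|x'-x\|^2\quad\text{for all }x'\in B \tag{4.2}
$$
whenever $(x,\lambda,w,v)$ solves (2.3) and is close to the reference point.

**Step 1:** *Under (ii), every solution of (2.3) close to the reference point satisfies $M_\gamma(w,v)=\{x\}$.*

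Facts of this type go back to [10]. Write $M_\gamma(w,v)=\{X(w,v)\}$. The mapping $X(w,\cdot)$ is a continuous selection of subgradients of the convex function $-m_\gamma(w,\cdot)$. It is therefore the gradient of that function and is monotone.

Choose a small $\rho>0$ such that $X(w,v')\in B$ for $\|v'-\bar v\|\le2\rho$ and $w$ near $\bar w$. For a solution close enough to the reference point,
$$
\|v-\bar v\|\le\rho,\qquad\|x-\bar x\|\le\gamma,\qquad2r\|X(w,v)-x\|<\rho.
$$
By monotonicity, the field $v'\mapsto v'-v+2r(X(w,v')-x)$ points outward on the sphere $\|v'-v\|=\rho$. Hence it has a zero $v'$ inside that sphere.

Put $x':=X(w,v')$, so that $v-v'=2r(x'-x)$. Minimality of $x'$ gives $\varphi(x,w)\ge\varphi(x',w)+\langle v',x-x'\rangle$. Adding this to (4.2) yields
$$
0\ge\langle v-v',x'-x\rangle-r\|x'-x\|^2=r\|x'-x\|^2.
$$
Thus $x'=x$ and $v'=v$.

**Step 2:** *(ii) implies (vi).*

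Let $\ell>0$ be a common Lipschitz constant of the mappings $X(w,\cdot)$. A convex function with an $\ell$-Lipschitz gradient on an open ball satisfies the Baillon–Haddad inequality, so
$$
\langle v'-v,X(w,v')-X(w,v)\rangle\ge\ell^{-1}\|X(w,v')-X(w,v)\|^2. \tag{4.3}
$$
For a $\mathcal C^2$ function this holds because the gradient difference is $Q(v'-v)$ with $0\preceq Q\preceq\ell I$. The general case follows by mollification.

Let $\mu\in\partial_*^2\theta(Au)$, and take the sequences in (4.1). Since $w_k'-w_k=o(t_k)$,
$$
\operatorname{dist}\big(\Phi(x_k',w_k),(\partial\theta)^{-1}(\lambda_k')\big)=o(t_k).
$$
By ND and Lemma 2.1(a), we can change $(x_k',\lambda_k',v_k')$ by $o(t_k)$ so as to have $w_k'=w_k$. Step 1 then gives $x_k=X(w_k,v_k)$ and $x_k'=X(w_k,v_k')$. Divide (4.3) by $t_k^2$ and pass to the limit to get
$$
\langle Hu+A^*\mu,u\rangle\ge\ell^{-1}\|u\|^2.
$$
This proves SSOSC.

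**Step 3:** *(vi) implies (iii).*

If $(u,\mu)$ solves (2.4), then $u=0$ by SSOSC and $\mu=0$ by ND. So $(\bar x,\bar\lambda)$ is strongly regular.

Suppose that $\bar x$ is not a local minimizer of $f:=\varphi(\cdot,\bar w)-\langle\bar v,\cdot\rangle$. Let $x_\varepsilon$ minimize
$$
f(x)+4r\big(\|x-\bar x\|-\varepsilon\big)_+^2
$$
over $B$. The minimum is less than $f(\bar x)$, so (4.2) gives $0<\|x_\varepsilon-\bar x\|<2\varepsilon$. By Lemma 2.1(b), for small $\varepsilon$ the point $x_\varepsilon$ is stationary for a tilt
$$
v_\varepsilon=\bar v-s_\varepsilon(x_\varepsilon-\bar x),\qquad0\le s_\varepsilon\le8r,
$$
with a multiplier $\lambda_\varepsilon\to\bar\lambda$.

Strong regularity gives $\|\lambda_\varepsilon-\bar\lambda\|=O(\|x_\varepsilon-\bar x\|)$. Divide by $\|x_\varepsilon-\bar x\|$ and pass to a subsequence. We obtain a unit vector $u$, a vector $\mu\in\partial_*^2\theta(Au)$ and a number $s\ge0$ with $Hu+A^*\mu=-su$. This contradicts SSOSC.

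**Step 4:** *(iii) implies (v) and (i).*

Taking $u=0$ in Lemma 2.2 gives ND. For any $\mathcal C^2$ parameterization, Lemma 2.1(b) shows that the multipliers of stationary points near $\bar x$ are near $\bar\lambda$. Robinson's theorem then gives a locally unique stationary point, which is Lipschitz in the parameter together with its multiplier. This proves (v).

Denote this point by $x(w,v)$ for the parameterization (1.1). Local minimizers near $\bar x$ are stationary, so $M_\gamma(\bar w,\bar v)=\{\bar x\}$ for small $\gamma$. For $(z,\lambda),(z',\lambda')\in\Gamma$ we have
$$
|\theta(z)-\theta(z')|\le\max\{\|\lambda\|,\|\lambda'\|\}\,\|z-z'\|.
$$
Hence the objective value at $x(w,v)$ is Lipschitz in $(w,v)$. It bounds $m_\gamma$ from above.

Lower semicontinuity and compactness now show that the sets $M_\gamma(w,v)$ are nonempty and shrink to $\bar x$ as $(w,v)\to(\bar w,\bar v)$. Their elements are therefore stationary and equal $x(w,v)$. This proves (i).

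**Step 5:** *(v) implies (iii).*

Let $(u,\mu)$ solve (2.4), and use (4.1) for the canonical parameterization. The parameters differ by $o(t_k)$, so strong Lipschitz stability gives $u=0$. Then ND gives $\mu=0$, and Lemma 2.2 applies. ∎

For canonical perturbations and any convex $\theta$, the implication (ii)⇒(i) shows that full substability implies full stability under ND. By [2, Theorem 1.1], it then implies strong variational sufficiency.

The next corollary identifies points where (T) can be omitted altogether.

**Corollary 4.3 (equivalence for all parameterizations).** *Suppose that some manifold $M$, equisingular at $(\bar z,\bar\lambda)$, satisfies*
$$
\dim M+\dim\partial\theta(\bar z)=m. \tag{4.4}
$$
*Then ND is equivalent to $S(\bar z)\cap\ker A^*=\{0\}$, and (i)–(vi) are equivalent for every parameterization.*

*If $\theta$ is definable, then for each $k$ such a manifold exists at all points $\bar z$ with $\dim\partial\theta(\bar z)=k$, and for all their subgradients, except when $\bar z$ lies in a definable set of dimension less than $m-k$.*

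*Proof* We always have $S(\bar z)\subset T_M^\perp$. Otherwise, take $\eta\in S(\bar z)\setminus T_M^\perp$ and a matrix $J$ with range $\eta^\perp$. By (E3) the first condition in (2.2) holds, while by (2.1) the second fails. This contradicts Lemma 2.1.

Under (4.4) we thus have $S(\bar z)=T_M^\perp$. By (2.1) and (E3), ND is then equivalent to $S(\bar z)\cap\ker A^*=\{0\}$, and it implies (T).

It remains to see that each of (i)–(vi) implies this condition. Only (iii) and (iv) need an argument, and (iii) implies (iv). Let $\eta\in S(\bar z)\cap\ker A^*$, and take $\lambda\in\operatorname{ri}\partial\theta(\bar z)$ near $\bar\lambda$. For small $t$, both $\lambda$ and $\lambda+t\eta$ are multipliers at $\bar x$ for the same tilt. So SVLL gives $\eta=0$.

For the last assertion, discard the members of $\mathcal M$ of dimension less than $m-k$ and use $S(\bar z)\subset T_M^\perp$. ∎

A CPWL function is locally the sum of an affine function and a function of the projection onto $S(\bar z)$. By Proposition 3.3(b), condition (4.4) then holds everywhere, and we recover [15, Theorems 3.3 and 3.4]. The same reasoning applies to indicators of sets that are $\mathcal C^2$-reducible to pointed convex cones.

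**Corollary 4.4 (almost all right-hand sides).** *Let $\theta$ be definable, and let $\Phi_0\colon\mathbb R^n\to\mathbb R^m$ be $\mathcal C^p$-smooth with $p=\max\{2,n\}$. Then almost every $b\in\mathbb R^m$ has the following property. For every $\mathcal C^2$ function $\varphi_0$ and every KKT point $(\bar x,\bar\lambda)$ of the problem of minimizing $\varphi_0+\theta(\Phi_0+b)$, the point $\bar x$ is tilt stable if and only if it is a local minimizer and $(\bar x,\bar\lambda)$ is strongly regular.*

*Proof* Take a $\mathcal C^p$ partition $\mathcal M$. For each $M\in\mathcal M$ with $\dim M<m$, apply Sard's theorem to $(y,x)\mapsto y-\Phi_0(x)$ on $M\times\mathbb R^n$. If $b$ is a regular value of all these mappings, then $\Phi_0+b$ is transversal to every member of $\mathcal M$. Hence (T) and ND hold at every KKT point, and Theorem 4.2 applies. ∎

Without definability, a Baire category argument gives a substitute.

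**Theorem 4.5 (arbitrary convex outer functions).** *Let $\theta$ be any closed proper convex function, and let $\Phi_0$ be $\mathcal C^2$-smooth. For all $b$ in a residual subset of $\mathbb R^m$, statements (i), (ii), (iii), (v) and (vi) are equivalent at every KKT point of every problem (1.1) with $\Phi(\cdot,\bar w)=\Phi_0+b$.*

*Proof* For these statements, (T) was used only in Step 2, to obtain (4.1), and ND was available there. It therefore suffices to produce (4.1) under ND with $w_k=w_k'=\bar w$.

Call $q=(x,\lambda)$ *$b$-admissible* if $q\in\Gamma_{\Phi_0+b}$ and ND holds at $q$. Since $N_\Gamma$ has closed graph, ND persists under small changes of $(x,\lambda,b)$. By Lemma 2.1(a), every $b$-admissible pair is approximated by $b'$-admissible pairs as $b'\to b$. Hence, for each open set $O$, the set
$$
B_O:=\{b:\ \text{there is }(q,t,h)\in O\text{ with }t>0\text{ and }q,\ q+th\text{ both }b\text{-admissible}\}
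$$
is open. Let $O$ run over a countable base, and remove from $\mathbb R^m$ the boundaries of all the sets $B_O$. What remains is residual.

Let $b$ belong to this residual set, let ND hold, and take $\mu\in\partial_*^2\theta(Au)$. Choose $(z_k,\lambda_k)\to(\bar z,\bar\lambda)$ in $\Gamma$, $t_k\downarrow0$ and $(d_k,\mu_k)\to(Au,\mu)$ with $(z_k+t_kd_k,\lambda_k+t_k\mu_k)\in\Gamma$.

Put $b_k:=z_k-\Phi_0(\bar x)\to b$. For large $k$, the pair $q_k:=(\bar x,\lambda_k)$ is $b_k$-admissible. Lemma 2.1(a) gives $b_k$-admissible pairs $q_k+t_kh_k$ with $h_k\to(u,\mu)$. Thus $b\in\operatorname{cl}B_O$, and so $b\in B_O$, for every basic neighborhood $O$ of $((\bar x,\bar\lambda),0,(u,\mu))$. Letting $O$ shrink to this point gives (4.1). ∎

We close the section with three examples.

**Example 4.6 (transversality cannot be dropped).** Let $\theta(z)=\frac12(z_1)_+^2+\frac12(z_2)_+^2$, $\Phi(x)=(x,-x)$ and $\varphi_0=0$, with no parameter $w$. The objective is $x^2/2$, so $\bar x=0$ is fully stable. Condition ND holds because $\nabla\theta$ is Lipschitz. For $b=(-\varepsilon,-\varepsilon)$, however, every $x\in[-\varepsilon,\varepsilon]$ is stationary. Thus (i) holds and (iii) fails.

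**Example 4.7 (an outer function with no reduction).** On $\mathbb R^3$ let
$$
\theta(s,y_1,y_2)=\tfrac12(s^2+y_2^2)+|y_1-sy_2|+|y_1|+|y_2|+|y_1-y_2|.
$$
This function is semialgebraic. It is convex because the sum of its first two terms is the maximum of the two functions $\frac12(s\mp y_2)^2\pm y_1$. Its subdifferential is two-dimensional along the $s$-axis. By Theorem 3.4(a), Corollary 4.3 applies at all but finitely many points of that axis.

On the other hand, for $s\notin\{0,1\}$ the nondifferentiability set near $(s,0,0)$ consists of four surfaces through the axis, and the cross-ratio of their tangent planes varies with $s$. A reduction as in Proposition 3.3(b) to fewer than three variables would give local diffeomorphisms that preserve this set and move points along the axis. They would keep the cross-ratio constant, so no such reduction exists.

**Example 4.8 (definability cannot be dropped).** Let $E\subset[0,1]$ be a Cantor set of positive measure, with gaps $(c_i-r_i,c_i+r_i)$. Take a smooth function $\beta$ supported in the open unit disc, with $\|\nabla^2\beta\|\le1$ and $\partial_{11}\beta(0)=-2\delta<0$. Then
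$$
\theta(z):=\tfrac12\|z\|^2+\sum_ir_i^2\,\beta\Big(\frac{z-(0,c_i)}{r_i}\Big)
$$
is convex and has a Lipschitz gradient, so ND always holds.

Let $\Phi_0(x)=(x,0)$, $b\in\mathbb R\times E$ and $\varphi_0(x)=-\frac12(1-\delta)(x+b_1)^2$. The objective is $\frac\delta2(x+b_1)^2$ plus a constant, so $\bar x=-b_1$ is tilt stable. The points $(0,c_i)$ accumulate at $\bar z=(0,b_2)$. They give $\mu\in\partial_*^2\theta((1,0))$ with $\mu_1=1-2\delta$, and so $H+\mu_1=-\delta$.

Thus (vi) fails. So does (iii), by Theorem 4.2 for the canonical parameterization. The exceptional set in Theorem 4.5 can therefore have positive measure, and Theorem 3.4(b) is false for this $\theta$.

## 5 Exact Chain Rules and Parametric Variational Systems

Mordukhovich and Rockafellar [14] proved the inclusion "$\subset$" in (5.1) below under (2.2). They proved equality for surjective Jacobians and for special classes of outer functions. Transversality gives equality in general.

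**Theorem 5.1 (exact second-order chain rules).** *Let $\Psi$ be $\mathcal C^2$-smooth and transversal at $\bar a$ to a manifold that is equisingular for $\theta$ at $(\bar z,\bar\lambda)$. Put $J:=\nabla\Psi(\bar a)$ and $Q:=\nabla^2\langle\bar\lambda,\Psi\rangle(\bar a)$. Then, for all $e$,*
$$
\partial^2(\theta\circ\Psi)(\bar a,J^*\bar\lambda)(e)=Qe+J^*\partial^2\theta(Je). \tag{5.1}
$$
*The same formula holds with $\partial_*^2$ in place of $\partial^2$.*

*Proof* Condition (2.2) holds by (E3). By Lemma 2.1(b), the set $\mathcal G:=\operatorname{gph}\partial(\theta\circ\Psi)$ is locally the image of $\Gamma_\Psi$ under the $\mathcal C^1$ mapping
$$
\Pi(a,\lambda):=(a,\nabla\Psi(a)^*\lambda).
$$
The restriction of $\Pi$ to $\Gamma_\Psi$ is bi-Lipschitz near $(\bar a,\bar\lambda)$. Otherwise, difference quotients would give a nonzero vector in $\partial_*^2\theta(0)\cap\ker J^*$. Hence $\mathcal G$ is locally closed, and $\nabla\Pi(\bar a,\bar\lambda)$ maps the paratingent cone of $\Gamma_\Psi$ onto that of $\mathcal G$. The formula for $\partial_*^2$ now follows from Lemma 3.5.

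To prove "$\subset$" in (5.1), let $(\xi,-e)$ be a limiting normal to $\mathcal G$ at $(\bar a,J^*\bar\lambda)$. Pulling regular normals back by $\Pi$ and passing to the limit gives $(\xi-Qe,-Je)\in N_{\Gamma_\Psi}(\bar a,\bar\lambda)$. The set $\Gamma_\Psi$ is the preimage of $\Gamma$ under $(a,\lambda)\mapsto(\Psi(a),\lambda)$, and (2.2) is the qualification condition of [19, Theorem 6.14] for this preimage. Therefore $\xi-Qe=J^*\mu$ for some $\mu\in\partial^2\theta(Je)$.

Conversely, let $\mu\in\partial^2\theta(Je)$. By (E2) and Lemma 3.2, there are $q_k=(a_k,\lambda_k)\to(\bar a,\bar\lambda)$ in $\Gamma_\Psi$ and
$$
(\mu_k,-d_k)\in\widehat N_\Gamma(\Psi(a_k),\lambda_k)\quad\text{with}\quad(\mu_k,d_k)\to(\mu,Je).
$$
Put $\nu:=(Qe+J^*\mu,-e)$, and consider the functions
$$
h:=\langle\nu,\Pi\rangle,\qquad h_k(a,\lambda):=\langle\mu_k,\Psi(a)\rangle-\langle d_k,\lambda\rangle.
$$
Both $\nabla h(q_k)$ and $\nabla h_k(q_k)$ converge to $(J^*\mu,-Je)$. Moreover, $h_k(q)-h_k(q_k)\le o(\|q-q_k\|)$ for $q\in\Gamma_\Psi$. Since $\Pi$ is bi-Lipschitz on $\Gamma_\Psi$, there are $\varepsilon_k\to0$ with
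$$
\langle\nu,\Pi(q)-\Pi(q_k)\rangle\le\varepsilon_k\|\Pi(q)-\Pi(q_k)\|\quad\text{for }q\in\Gamma_\Psi\text{ near }q_k.
$$
Thus $\nu$ is an $\varepsilon_k$-normal to $\mathcal G$ at $\Pi(q_k)$. By [12, Definition 1.1 and Theorem 1.6], it is a limiting normal at $(\bar a,J^*\bar\lambda)$. ∎

This extends the criterion of [15, Theorem 4.3] beyond CPWL potentials.

**Corollary 5.2 (Lipschitzian stability of variational systems).** *In the setting of Theorem 5.1, let $f$ be $\mathcal C^1$-smooth. The solution map*
$$
v\mapsto\{a:\ v\in f(a)+\partial(\theta\circ\Psi)(a)\}
$$
*has the Aubin property around $(f(\bar a)+J^*\bar\lambda,\bar a)$ if and only if*
$$
0\in\nabla f(\bar a)^*e+Qe+J^*\partial^2\theta(Je)\ \Longrightarrow\ e=0.
$$

*Proof* The graph is locally closed. Combine the Mordukhovich criterion [19, Theorem 9.40], the coderivative sum rule with a smooth summand [12, Theorem 1.62], and (5.1). ∎

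## 6 Conclusions

The equivalence between nondegenerate full stability and strong regularity requires neither a reduction of the outer function nor a complete set of canonical perturbations. For every definable convex outer function, transversality to one finite partition suffices, and the same condition makes the second-order chain rule exact.

Condition (T) is sufficient for the equivalence, but we do not claim that it is necessary. The partition in Theorem 3.4 comes from an existence argument, and describing it explicitly for particular cones remains to be done. The question of [2] on full substability is not settled here for degenerate problems.
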